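\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\M}{\mathbf{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Group Frames with Low Coherence from Every Finite Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group frame is the orbit of a unit vector under a unitary representation of a finite group. Thill and Hassibi used cyclic groups of prime order $n$ to build tight frames in $\C^m$ with coherence at most $\sqrt n/m$ when $m$ divides $n-1$. We show that, up to an absolute constant, this bound holds for all finite groups. For every group of order $n$ and every integer $m$ with $\sqrt n\le m<n$, there is a complex tight group frame of dimension between $m-\sqrt n$ and $m$ with coherence at most $81\sqrt n/m$. Hence, at any fixed redundancy greater than one, every large finite group comes within a constant factor of the Welch bound. The order $\sqrt n/m$ is optimal: if $n$ is a power of two and $\sqrt n\le m\le n/2$, some group of order $n$ has no frame of dimension at most $m$ with coherence below $\sqrt n/(46m)$. Moreover, at every irrational limiting redundancy, the tight frames of certain generalized dihedral groups stay bounded away from the Welch bound. Our main step concerns the choice of Slepian's initial vector. For every representation that has a spanning orbit, we determine the least coherence of a tight orbit from the character alone, up to a factor depending only on the redundancy $r$. This factor is $O(\sqrt{\log r})$ for $r\ge2$.
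\end{abstract}

\section{Introduction: Frames, Groups and Coherence}

We begin by fixing the objects of study.

\begin{definition}
Unit vectors $f_1,\dots,f_n$ form a \emph{frame} for $\C^m$ if they span it. The frame is \emph{tight} if $\M=[f_1,\dots,f_n]$ satisfies $\M\M^*=\frac nm I$. Its \emph{coherence} is $\mu=\max_{i\ne j}|\langle f_i,f_j\rangle|$ and its \emph{redundancy} is $r=n/m$.
\end{definition}

Low coherence is the design goal for spherical codes, sensing matrices and signature sequences. The benchmark is the following classical inequality.

\begin{theorem}[Welch \cite{Welch}]
Any $n>m$ unit vectors in $\C^m$ satisfy
\[
\mu\ \ge\ W:=\sqrt{\frac{n-m}{m(n-1)}}.
\]
\end{theorem}

It will be convenient to write
\begin{equation}\label{eq:R}
R:=\frac{r^2}{r-1}=\frac{n^2}{m(n-m)}\ge4,\qquad\text{so that}\qquad \frac{\sqrt n}{m}=W\sqrt{R\Big(1-\frac1n\Big)}.
\end{equation}
All frames are complex, and all logarithms are natural.

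Slepian \cite{Slepian} proposed taking the vectors to be the orbit of one initial vector under a finite group. For abelian groups, the orbits that meet the Welch bound correspond to difference sets (see \cite{Xia} for the cyclic case), and these are scarce. Thill and Hassibi \cite{TH} therefore looked for groups whose frames come close to the bound. For the cyclic group of prime order $n$, and $m$ dividing $n-1$, they obtained $\mu\le\sqrt n/m$. They extended their construction to generalized dihedral groups and, in \cite{TH2}, to further families such as $SL_2(\mathbb F_q)$. Iverson, Jasper and Mixon \cite{IJM} found an infinite family of nonabelian groups that attain the Welch bound exactly.

Each of these works relies on the arithmetic of a special family. For an arbitrary abelian group, a tight frame is a set of rows of the character table, and Spencer's theorem \cite{Spencer} selects rows with $\mu=O(\sqrt n/m)$. To our knowledge, no such bound was known for arbitrary finite groups. A random initial vector introduces a factor $\sqrt{\log n}$. Spencer's theorem does not remove it, because the inner products are quadratic in the initial vector and tightness confines that vector to a curved manifold. (The group Spencer problem of \cite{BKMZ} is a different one. It assigns signs to the group elements and bounds an operator norm.)

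In this paper we find the order of coherence that a finite group can always deliver.
\begin{itemize}
\item If a representation of dimension $m<n$ with character $\chi$ has a spanning orbit, then the least coherence of its tight orbits is $\max\{W,\max_{g\ne1}|\chi(g)|/m\}$, up to a factor $O(\sqrt{\log R})$ (Theorem \ref{thm:vector}).
\item For $\sqrt n\le m<n$, every group of order $n$ has a tight frame of dimension in $(m-\sqrt n,m]$ with $\mu\le81\sqrt n/m$ (Theorem \ref{thm:main}). A better bound holds for groups without small conjugacy classes (Theorem \ref{thm:classes}).
\item When $n$ is a power of two and $\sqrt n\le m\le n/2$, the order $\sqrt n/m$ cannot be improved for the worst group of order $n$, even by frames that are not tight (Theorem \ref{thm:lower}). For tight frames, the obstruction already appears among generalized dihedral groups (Theorem \ref{thm:dihedral}).
\end{itemize}

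The new tool is a discrepancy theorem on products of Grassmannians, proved in Appendix \ref{app:grass}. We use a barrier function of the kind found in the proofs of Spencer's theorem in \cite{PV,BLV}. Instead of running a walk, we examine the second-order condition at a minimizer, in the spirit of the analysis of low-rank semidefinite programs in \cite{BVB}. To choose the representation we apply the recent solution of the Koml\'os conjecture \cite{GFL,KL}. Our upper bounds are existence results, and we have not optimized their constants.

\section{Tight Frames from Unitary Group Representations}

Let $G$ be a group of order $n\ge2$, let $\rho$ be a unitary representation of $G$ on $\C^m$ with character $\chi$, and let $\vv$ be a unit vector. If the vectors $\rho(g)\vv$, $g\in G$, span $\C^m$, we call them a \emph{$G$-frame} of dimension $m$. Its inner products are the numbers
\[
c_g:=\vv^*\rho(g)\vv,\qquad\text{and}\qquad\mu=\max_{g\ne1}|c_g|.
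\]

Let $\rho_1,\dots,\rho_q$ be the irreducible unitary representations of $G$, with degrees $d_\ell$ and characters $\chi_\ell$. Recall that $\sum_\ell d_\ell^2=n$. Let $k_\ell$ be the multiplicity of $\rho_\ell$ in $\rho$. We call $\rho$ \emph{admissible} if $k_\ell\le d_\ell$ for all $\ell$. A representation with a spanning orbit is a quotient of the regular representation, so it is admissible. The converse is part of the description of tight group frames by Vale and Waldron \cite{VW}.

\begin{lemma}\label{lem:tight}
Let $\rho$ be admissible, and let $P_\ell$ be any orthogonal projections of ranks $k_\ell$ on the spaces $\C^{d_\ell}$. Then $\rho$ generates a tight frame with
\[
c_g=\frac1m\sum_\ell d_\ell\Tr\big(P_\ell\,\rho_\ell(g)\big).
\]
\end{lemma}

\begin{proof}
Let $u_{\ell,1},\dots,u_{\ell,k_\ell}$ be an orthonormal basis for the range of $P_\ell$. Give $\vv$ the component $\sqrt{d_\ell/m}\,u_{\ell,i}$ in the $i$th copy of $\rho_\ell$. Then $\vv$ is a unit vector with the stated inner products. The rows of $\M$ are the coordinates of the functions $g\mapsto\sqrt{d_\ell/m}\,\rho_\ell(g)u_{\ell,i}$. By Schur orthogonality they are orthogonal, with squared norm $n/m$.
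\end{proof}

The character limits what any initial vector can achieve.

\begin{lemma}\label{lem:char}
Every tight frame generated by $\rho$ satisfies $\mu\ge|\chi(g)|/m$ for all $g\ne1$.
\end{lemma}

\begin{proof}
By tightness, $\frac1n\sum_{h\in G}c_{h^{-1}gh}=\frac1n\Tr(\rho(g)\M\M^*)=\chi(g)/m$.
\end{proof}

\section{Choosing the Initial Vector}

We now show that the Welch bound and Lemma \ref{lem:char} are nearly the only obstructions. Put
\[
\Delta:=\sum_\ell k_\ell(d_\ell-k_\ell).
\]
This is the complex dimension of the manifold of choices $(P_1,\dots,P_q)$.

\begin{theorem}[Every representation]\label{thm:vector}
Let $\rho$ be an admissible representation of dimension $m$, with $0<m<n$. Then $\rho$ generates a tight frame such that, for all $g\in G$,
\begin{equation}\label{eq:vector}
\Big|c_g-\frac{\chi(g)}m\Big|\le\frac{28}{m}\sqrt{\Delta\log\frac{3n}\Delta}\le\min\Big\{28\sqrt{\log 3R}\;W,\ \ 22.1\,\frac{\sqrt n}m\Big\},
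\end{equation}
where the middle term is $0$ if $\Delta=0$. Consequently, with $X=\max_{g\ne1}|\chi(g)|/m$, the least coherence $\mu(\rho)$ of a tight frame generated by $\rho$ satisfies
\[
\max\{X,W\}\le\mu(\rho)\le X+28\sqrt{\log3R}\;W.
\]
\end{theorem}

\begin{proof}
For the frames of Lemma \ref{lem:tight},
\[
mc_g-\chi(g)=\sum_\ell d_\ell\Tr\Big[\Big(P_\ell-\frac{k_\ell}{d_\ell}I\Big)\rho_\ell(g)\Big].
\]
This vanishes if $\Delta=0$. Otherwise, the first inequality in (\ref{eq:vector}) is Proposition \ref{prop:grass}, which we prove in Appendix \ref{app:grass}.

By Cauchy--Schwarz, $m^2\le n\sum_\ell k_\ell^2$, so
\[
\Delta=m-\sum_\ell k_\ell^2\le m-\frac{m^2}n=\frac nR\le\frac n4.
\]
The function $x\log(3n/x)$ increases on $(0,n]$. Substituting $x=n/R$ and $x=n/4$, and using (\ref{eq:R}), gives the second inequality. The lower bound on $\mu(\rho)$ combines Lemma \ref{lem:char} with the Welch bound.
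\end{proof}

The same argument applies to projective representations. We record the case of time-frequency shifts.

\begin{corollary}
Let $A$ be an abelian group of order $m$, and let $\Gamma$ be any subgroup of $A\times\widehat A$ of order $n>m$. Then some unit vector in $\C^A$ has time-frequency shifts along $\Gamma$ that form a tight frame with $\mu\le28\sqrt{\log3R}\,W$.
\end{corollary}

\begin{proof}
The shifts form a projective unitary representation of $\Gamma$ whose trace vanishes off the identity. The irreducible projective representations with the same multiplier satisfy Schur orthogonality and $\sum d_\ell^2=n$ (see \cite{Cheng}). The multiplicities are therefore $k_\ell=md_\ell/n\le d_\ell$. The proofs of Lemma \ref{lem:tight} and of (\ref{eq:vector}) now apply unchanged, with $\chi(g)=0$ for $g\ne1$.
\end{proof}

\section{Choosing the Representation}

It remains to find an admissible representation with a small character. The fractional multiplicities $md_\ell/n$ would give a character vanishing off the identity, so our task is to round them. We use the following known result.

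\begin{theorem}[Koml\'os bound \cite{GFL,KL}, in the rounding form of \cite{LSV}]\label{thm:komlos}
Let $a_1,\dots,a_q\in\R^p$ have Euclidean norm at most $1$. For every $x\in[0,1]^q$ there is a $z\in\{0,1\}^q$ with
\[
\Big\|\sum_\ell(z_\ell-x_\ell)a_\ell\Big\|_\infty\le9\pi.
\]
\end{theorem}

\begin{proof}
Since the result is recent, we include a proof in Appendix \ref{app:komlos}.
\end{proof}

Let $C(g)$ denote the centralizer of $g$ in $G$.

\begin{lemma}\label{lem:rep}
For every $m$ with $0<m<n$, there is an admissible representation (possibly zero) whose character satisfies
\[
|\chi(1)-m|\le9\pi\sqrt n,\qquad|\chi(g)|\le9\pi\sqrt{|C(g)|}\quad(g\ne1).
\]
\end{lemma}

\begin{proof}
Let $a_\ell$ have one coordinate for each conjugacy class, namely
\[
a_\ell(g)=\frac{\re\chi_\ell(g)+\im\chi_\ell(g)}{\sqrt{|C(g)|}}.
\]
The class of $g$ has $n/|C(g)|$ elements, so $\|a_\ell\|_2^2=\frac1n\sum_{g\in G}(\re\chi_\ell(g)+\im\chi_\ell(g))^2$. The cross terms cancel under $g\mapsto g^{-1}$, and hence $\|a_\ell\|_2=1$.

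Let $x_\ell$ be the fractional part of $md_\ell/n$. Take $z$ from Theorem \ref{thm:komlos}, and set $k_\ell=\lfloor md_\ell/n\rfloor+z_\ell\le d_\ell$. The function $\psi=\sum_\ell(z_\ell-x_\ell)\chi_\ell$ equals $\chi(1)-m$ at the identity and $\chi(g)$ elsewhere. Since $\psi(g^{-1})=\overline{\psi(g)}$, the coordinates at $g$ and $g^{-1}$ give $|\re\psi(g)\pm\im\psi(g)|\le9\pi\sqrt{|C(g)|}$. Averaging the squares of these two inequalities proves the lemma.
\end{proof}

\section{Bounds on Coherence for Every Finite Group}

We can now prove our main result.

\begin{theorem}[Every group]\label{thm:main}
Let $G$ be any group of order $n$, and let $m$ be an integer with $\sqrt n\le m<n$. There is a tight $G$-frame of dimension $m'$, where $m-\sqrt n<m'\le m$, whose coherence satisfies
\[
\mu\le81\,\frac{\sqrt n}m.
\]
In particular $\mu\le81\sqrt R\,W$, where $R$ and $W$ are computed at the dimension $m'$.
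\end{theorem}

\begin{proof}
Start with the representation of Lemma \ref{lem:rep}. If its dimension exceeds $m$, delete irreducible summands one at a time until it does not. If its dimension is at most $m-\sqrt n$, add summands one at a time until it is larger than $m-\sqrt n$. Admissibility can be kept while adding, because the dimension is less than $n$.

Every $d_\ell$ is at most $\sqrt n$. The final dimension $m'$ therefore lies in $(m-\sqrt n,m]$, and the summands we changed have total degree at most $(9\pi+1)\sqrt n$. Thus the new character satisfies $|\chi(g)|\le(18\pi+1)\sqrt n$ for $g\ne1$. Theorem \ref{thm:vector} gives a tight frame with
\[
\mu\le(18\pi+1+22.1)\frac{\sqrt n}{m'}\le80\,\frac{\sqrt n}{m'}.
\]
If $m\ge81\sqrt n$, then $m'\ge80m/81$ and the claim follows. Otherwise it follows from $\mu\le1$. The last assertion is a consequence of (\ref{eq:R}).
\end{proof}

The factor $\sqrt R$ comes only from elements with very large centralizers. When there are none, the loss is much smaller.

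\begin{theorem}[Large conjugacy classes]\label{thm:classes}
Suppose that every conjugacy class of $G$ other than $\{1\}$ has at least $s$ elements, and let $29\sqrt n\le m\le n-29\sqrt n$. There is a tight $G$-frame of dimension $m'$, where $|m'-m|<29\sqrt n$, with
\[
\mu\le\Big(29\sqrt{R/s}+28\sqrt{\log3R}\Big)W.
\]
Here $R$ and $W$ are computed at the dimension $m'$.
\end{theorem}

\begin{proof}
We have $|C(g)|\le n/s$ for $g\ne1$, and $9\pi<29$. Apply Theorem \ref{thm:vector} to the representation of Lemma \ref{lem:rep}, and use (\ref{eq:R}).
\end{proof}

A nonabelian simple group acts faithfully by conjugation on each nontrivial class, and so does the symmetric group $S_N$ for $N\ge5$. For these groups the smallest such class size satisfies $s!\ge n$. At any fixed redundancy, the first term in Theorem \ref{thm:classes} therefore tends to zero as the group grows.

\section{Generalized Dihedral Groups and Lower Bounds}

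One might hope that the factor $\sqrt R$ in Theorem \ref{thm:main} is an artifact of the proof, and that every large group approaches the Welch bound. This fails within the family considered in \cite{TH},
\[
G_{N,t}=\langle\sigma,\tau\mid\sigma^N=\tau^D=1,\ \tau\sigma\tau^{-1}=\sigma^t\rangle,\qquad n=ND,
\]
where $D$ is the order of $t$ modulo $N$.

When $N$ is prime, the coherence bound in \cite{TH} has order $\sqrt{Dn}/m$ in our notation. Here Theorem \ref{thm:classes} applies with $s=D$, and for $r\ge2$ it gives the order $(\sqrt{n/D}+\sqrt{m\log r})/m$. When $N$ is composite the group can have a large center, and the situation changes. Write $\|x\|_{\R/\Z}$ for the distance from $x$ to the nearest integer.

\begin{theorem}\label{thm:dihedral}
Let $D$ be a prime, $N$ a multiple of $D^2$, and $t=1+N/D$. Every tight $G_{N,t}$-frame of dimension $m$ satisfies
\[
\mu\ \ge\ \sqrt{1-\frac1D}\ \Big\|\frac Dr\Big\|_{\R/\Z}\ \frac{\sqrt n}m.
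\]
\end{theorem}

\begin{proof}
We have $t^j\equiv1+jN/D\pmod N$, so $t$ has order $D$. The subgroup $Z=\langle\sigma^D\rangle$ is central and has order $N/D$. It contains the commutator $y=\tau\sigma\tau^{-1}\sigma^{-1}=\sigma^{N/D}$, which has order $D$.

Decompose $\C^m$ into the eigenspaces $V_\psi$ of $Z$, indexed by the characters $\psi$ of $Z$, and let $m_\psi=\dim V_\psi$. Each $V_\psi$ is invariant under the whole group. Parseval's identity on $Z$ and Lemma \ref{lem:char} give
\[
\sum_\psi\Big(m_\psi-\frac m{|Z|}\Big)^2=\frac1{|Z|}\sum_{z\in Z\setminus\{1\}}|\chi(z)|^2\le m^2\mu^2.
\]
There are $(1-1/D)N/D$ characters with $\psi(y)\ne1$. For each of them, $y$ acts on $V_\psi$ as a primitive $D$th root of unity. Being a commutator, it has determinant $1$ there, so $D$ divides $m_\psi$. Since $m/|Z|=D\cdot(D/r)$, each such character contributes at least $D^2\|D/r\|_{\R/\Z}^2$ to the left side. Hence $m^2\mu^2\ge(1-1/D)\,n\,\|D/r\|_{\R/\Z}^2$.
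\end{proof}

\begin{corollary}\label{cor:irrational}
Let $r>1$ be irrational, let $R=r^2/(r-1)$, and let $\varepsilon>0$. There is an infinite sequence of generalized dihedral groups such that any tight frames from these groups, with redundancies tending to $r$, satisfy
\[
\liminf\frac\mu W\ \ge\ \frac{\sqrt R}2-\varepsilon.
\]
Here $\sqrt R/2>1$.
\end{corollary}

\begin{proof}
By Vinogradov's theorem, the numbers $D/r$, with $D$ prime, are equidistributed modulo $1$ (see \cite[Ch.~21]{IK}). We can therefore fix a prime $D$ for which $\sqrt{1-1/D}\,\|D/r\|_{\R/\Z}$ is as close to $1/2$ as we wish. Let $N\to\infty$ in Theorem \ref{thm:dihedral} and use (\ref{eq:R}). Finally, $R=4$ only when $r=2$.
\end{proof}

A variant of this argument needs no tightness and covers redundancies up to $\sqrt n$. Let $\mu(G,m)$ denote the least coherence of a $G$-frame of dimension at most $m$.

\begin{theorem}[The worst group]\label{thm:lower}
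If $n$ is a power of two and $m$ is an integer with $\sqrt n\le m\le n/2$, then
\[
\frac1{46}\,\frac{\sqrt n}m\ \le\ \max_{|G|=n}\mu(G,m)\ \le\ 81\,\frac{\sqrt n}m.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:main}. Let $r=n/m$. If $r<64$, the Welch bound already gives $\mu^2\ge1/(2m)\ge n/(128m^2)$.

Suppose that $r\ge64$, and choose a power of two $d$ with $r/64<d\le r/32$. Then $d\ge2$, and $2d^2\le n$ because $r\le\sqrt n$. Let $G=E\times A$, where $E$ is an extraspecial group of order $2d^2$ and $A$ is abelian of order $n/(2d^2)$. The center $Z$ of $G$ has order $n/d^2$. Let $y$ be the central involution of $E$. Every irreducible representation of $G$ in which $y$ acts as $-1$ has degree $d$.

Take any $G$-frame of dimension at most $m$. We may assume $\mu\le1/2$, since $\sqrt n/m\le1$. Let $p_\psi$ be the squared norm of the component of $\vv$ in the eigenspace $V_\psi$ of $Z$. Then $c_z=\sum_\psi p_\psi\psi(z)$ for $z\in Z$, so
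\[
\sum_\psi p_\psi^2=\frac1{|Z|}\sum_{z\in Z}|c_z|^2\le\frac{d^2}n+\mu^2.
\]
The characters with $\psi(y)=-1$ carry total mass $(1-c_y)/2\ge1/4$. At most $m/d$ of them have $V_\psi\ne0$. By Cauchy--Schwarz, $\sum_\psi p_\psi^2\ge d/(16m)$. Therefore
\[
\mu^2\ge\frac dm\Big(\frac1{16}-\frac dr\Big)\ge\frac d{32m}>\frac n{2048\,m^2},
\]
and $2048<46^2$.
\end{proof}

\section{Cyclic Groups of Prime Order and Few Distinct Inner Products}

If a tight frame has $\kappa$ inner product magnitudes, each occurring equally often, then $\mu\le\sqrt\kappa\,W$ \cite[Lemma 1]{TH}. Unions of cosets of a multiplicative subgroup of index $\kappa$ have at most $\kappa$ inner products. We note that, at fixed redundancy, Theorem \ref{thm:komlos} selects such a union whose ratio to the Welch bound is bounded independently of $\kappa$.

\begin{corollary}
Let $n$ be prime, let $K$ be the subgroup of index $\kappa$ in $(\Z/n\Z)^\times$, and let $m=j|K|$ with $1\le j\le\kappa$. Some union of $j$ cosets of $K$ indexes rows of the $n\times n$ Fourier matrix whose normalized columns form a tight frame with at most $\kappa$ inner product values between distinct columns, and with $\mu\le97\sqrt n/m$.
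\end{corollary}

\begin{proof}
Tightness and the count of inner products hold for every union of cosets. Let $\xi$ be a primitive root, and put $\eta_b=\sum_{u\in\xi^bK}e^{2\pi iu/n}$ for $b\in\Z/\kappa\Z$. Then $\sum_b\eta_b=-1$ and $\sum_b|\eta_b|^2=n-|K|$. If $z_\ell\in\{0,1\}$ records whether $\xi^\ell K$ is chosen, the unnormalized inner products are $\sum_\ell z_\ell\eta_{b+\ell}$.

Let $a_\ell$ consist of the real and imaginary parts of all $\eta_{b+\ell}/\sqrt{2n}$, together with one further coordinate $1/\sqrt2$. Apply Theorem \ref{thm:komlos} with $x_\ell=j/\kappa$. This gives $|\sum_\ell z_\ell\eta_{b+\ell}|\le18\pi\sqrt n+1$ and $|\sum_\ell z_\ell-j|\le9\pi\sqrt2<40$. Changing at most $39$ entries of $z$ makes $\sum_\ell z_\ell=j$, and each change costs at most $\sqrt n$.
\end{proof}

\section{Conclusion}

We have shown that the coherence $\sqrt n/m$ obtained in \cite{TH} for cyclic groups of prime order is available from every finite group, up to an absolute constant and a loss of less than $\sqrt n$ in the dimension. For groups whose order is a power of two, no better order holds in general anywhere in the range $\sqrt n\le m\le n/2$. Theorem \ref{thm:vector} also reduces the design of tight group frames, up to a factor $O(\sqrt{\log R})$, to a question about the character table.

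Two questions remain open. We do not know whether the factor $\sqrt{\log R}$ in Theorem \ref{thm:vector} is ever needed. Nor do we know the best asymptotic constant in Theorem \ref{thm:main}, which is at least $1/2$ by Theorem \ref{thm:dihedral}. The value $1/2$ would imply that all large groups approach the Welch bound at redundancy two.

\appendices

\section{Discrepancy on Grassmannians, and Proof of Theorem \ref{thm:vector}}\label{app:grass}

The following statement, with $T_{g,\ell}=\rho_\ell(g)$, completes the proof of Theorem \ref{thm:vector}. It uses no group structure.

\begin{proposition}\label{prop:grass}
Let $d_\ell\ge1$ and $0\le k_\ell\le d_\ell$ be integers with $\sum_\ell d_\ell^2\le n$ and $\Delta=\sum_\ell k_\ell(d_\ell-k_\ell)>0$. For $g$ in a set of size $n$, let $T_{g,\ell}$ be complex $d_\ell\times d_\ell$ matrices of operator norm at most $1$. Then there are orthogonal projections $P_\ell$ of ranks $k_\ell$ such that the numbers
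\[
E_g=\sum_\ell d_\ell\Tr\Big[\Big(P_\ell-\frac{k_\ell}{d_\ell}I\Big)T_{g,\ell}\Big]
\]
all satisfy $|E_g|\le28\sqrt{\Delta\log(3n/\Delta)}$.
\end{proposition}

\subsection{The potential}

Consider the $4n$ pairs $a=(g,\epsilon)$ with $\epsilon\in\{\pm1,\pm i\}$. Put $H_{a,\ell}=\frac12(\epsilon T_{g,\ell}+\bar\epsilon T_{g,\ell}^*)$, which is Hermitian and has norm at most $1$. For a tuple $P=(P_\ell)$ of projections of the prescribed ranks, let
\[
F_a(P)=\re(\epsilon E_g)=\sum_\ell d_\ell\Tr\Big[\Big(P_\ell-\frac{k_\ell}{d_\ell}I\Big)H_{a,\ell}\Big].
\]
Then $\max_aF_a\ge0$ and $\max_g|E_g|\le\sqrt2\max_aF_a$. Set
\[
\theta=\frac1{\log(8n^2/\Delta^2)},\qquad h=\sqrt{\frac{18e\Delta}\theta}.
\]
Since $\Delta\le n/4$, we have $\theta\le1/\log128<1/4$. On the domain $t>\max_aF_a(P)$, define
\[
\Phi(P,t)=t+\sum_a\phi\big(t-F_a(P)\big),\qquad\phi(y)=\frac{h\theta}{4n(1-\theta)}\Big(\frac hy\Big)^{1/\theta-1}.
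\]
The tuples $P$ form a compact set, $t$ is positive, and $\phi(y)\to\infty$ as $y\to0$. Hence $\Phi$ attains its minimum. Fix a minimizer $(P,t)$. We will show that $t\le2h$.

Write $y_a=t-F_a(P)$, $\lambda_a=-\phi'(y_a)$ and $w_a=\phi''(y_a)$. Differentiating gives $\lambda_a=(h/y_a)^{1/\theta}/(4n)$, and therefore
\begin{equation}\label{eq:weights}
y_a=h(4n\lambda_a)^{-\theta},\qquad w_a=\frac{\lambda_a(4n\lambda_a)^\theta}{\theta h}.
\end{equation}
Stationarity in $t$ says that $\sum_a\lambda_a=1$. By concavity, $\sum_a\lambda_a^{1-\theta}\le(4n)^\theta$, so $\sum_a\lambda_ay_a\le h$. Thus
\begin{equation}\label{eq:t}
t=\sum_a\lambda_a(y_a+F_a)\le h+\sum_a\lambda_aF_a.
\end{equation}
Number the pairs $a=1,\dots,4n$ so that $\lambda_1\ge\lambda_2\ge\cdots$. Then $\lambda_a\le1/a$, and (\ref{eq:weights}) gives, for every integer $p\ge0$,
\begin{equation}\label{eq:tail}
\sum_{a>p}w_a\le\frac1{\theta h}\Big(\frac{4n}{p+1}\Big)^\theta.
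\end{equation}

\subsection{The second variation}

Let $\Lambda_\ell=\sum_a\lambda_aH_{a,\ell}$. Choose an orthonormal basis $(u_{\ell i})$ of the range of $P_\ell$ that diagonalizes the compression of $\Lambda_\ell$ to this range, with eigenvalues $\nu_{\ell1}\ge\nu_{\ell2}\ge\cdots$. Likewise choose a basis $(u'_{\ell j})$ of the kernel of $P_\ell$, with eigenvalues $\nu'_{\ell1}\le\nu'_{\ell2}\le\cdots$. There are $\Delta$ triples $(\ell,i,j)$. For $x=(x_{\ell ij})\in\C^\Delta$, define
\[
\gamma_{\ell ij}=\nu_{\ell i}-\nu'_{\ell j},\qquad b_a(x)=\sum_{\ell,i,j}\sqrt{d_\ell}\,\big(u_{\ell i}^*H_{a,\ell}u'_{\ell j}\big)\,x_{\ell ij}.
\]
The sum that we must bound in (\ref{eq:t}) is
\begin{equation}\label{eq:trace}
\sum_a\lambda_aF_a=\sum_\ell\Big[(d_\ell-k_\ell)\sum_i\nu_{\ell i}-k_\ell\sum_j\nu'_{\ell j}\Big]=\sum_{\ell,i,j}\gamma_{\ell ij}.
\end{equation}

\begin{lemma}\label{lem:second}
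For every $x\in\C^\Delta$, we have $\sum_{\ell,i,j}\gamma_{\ell ij}|x_{\ell ij}|^2\le\sum_aw_a|b_a(x)|^2$.
\end{lemma}

\begin{proof}
Put $Y_\ell=d_\ell^{-1/2}\sum_{i,j}x_{\ell ij}\,u'_{\ell j}u_{\ell i}^*$ and $B_\ell=Y_\ell-Y_\ell^*$. The curve $P_\ell(s)=e^{sB_\ell}P_\ell e^{-sB_\ell}$ consists of orthogonal projections of rank $k_\ell$. Its derivatives at $s=0$ are
\[
\dot P_\ell=Y_\ell+Y_\ell^*,\qquad\ddot P_\ell=2(Y_\ell Y_\ell^*-Y_\ell^*Y_\ell).
\]
It follows that $\dot F_a=2\re b_a(x)$ and
\[
\sum_a\lambda_a\ddot F_a=\sum_\ell d_\ell\Tr(\ddot P_\ell\Lambda_\ell)=-2\sum_{\ell,i,j}\gamma_{\ell ij}|x_{\ell ij}|^2.
\]
With $t$ held fixed, minimality gives $0\le\ddot\Phi=\sum_aw_a\dot F_a^2+\sum_a\lambda_a\ddot F_a$. That is,
\[
\sum_{\ell,i,j}\gamma_{\ell ij}|x_{\ell ij}|^2\le2\sum_aw_a\big(\re b_a(x)\big)^2.
\]
Average this inequality with the one for $\sqrt{-1}\,x$.
\end{proof}

\subsection{Bounding the eigenvalue gaps}

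List the triples in nonincreasing order of $\gamma_{\ell ij}$, breaking ties so that smaller $i+j$ comes first. Call the resulting values $\gamma_1\ge\dots\ge\gamma_\Delta$. Let $V_J$ be the coordinate subspace of the first $J$ triples. Let $\beta_J$ be the largest squared norm of a functional $b_a$ restricted to $V_J$.

\begin{lemma}\label{lem:young}
We have $\beta_J\le2\min\{\Delta,\sqrt{nJ}\}$.
\end{lemma}

\begin{proof}
Each row and each column of the matrix $(u_{\ell i}^*H_{a,\ell}u'_{\ell j})_{i,j}$ has squared norm at most $1$. Hence
\[
\beta_J\le\sum_\ell d_\ell\min\{k_\ell,d_\ell-k_\ell\}\le2\Delta.
\]
Now suppose that $J_\ell$ of the first $J$ triples lie in block $\ell$. The numbers $\gamma_{\ell ij}$ are nonincreasing in both $i$ and $j$. So if $(\ell,i,j)$ is among these triples, then so is every $(\ell,i',j')$ with $i'\le i$ and $j'\le j$. This forces $ij\le J_\ell$. The triples in block $\ell$ are therefore covered by the first $\lfloor\sqrt{J_\ell}\rfloor$ rows and the first $\lfloor\sqrt{J_\ell}\rfloor$ columns. By Cauchy--Schwarz,
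\[
\beta_J\le2\sum_\ell d_\ell\sqrt{J_\ell}\le2\sqrt{nJ}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gaps}
For $0\le p<J\le\Delta$,
\[
\gamma_{p+1}+\dots+\gamma_J\le\frac{\beta_J}{\theta h}\Big(\frac{4n}{p+1}\Big)^\theta.
\]
\end{lemma}

\begin{proof}
Choose $J-p$ orthonormal vectors in $V_J$ on which $b_1,\dots,b_p$ all vanish, and sum Lemma \ref{lem:second} over them. The left side is the trace of a compression of $\operatorname{diag}(\gamma_1,\dots,\gamma_J)$ to a subspace of dimension $J-p$. It is thus at least the sum of the $J-p$ smallest diagonal entries. By Bessel's inequality, the right side is at most $\beta_J\sum_{a>p}w_a$. Now apply (\ref{eq:tail}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grass}]
Let $Q=\Delta^2/n$. Then $Q<\Delta$ and $(8n/Q)^\theta=e$.

For $1\le J\le Q$, apply Lemma \ref{lem:gaps} with $p=\lfloor J/2\rfloor$. Both $J-p$ and $p+1$ are at least $J/2$, and the left side is at least $(J-p)\gamma_J$. By Lemma \ref{lem:young},
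\[
\gamma_J\le\frac4{\theta h}\sqrt{\frac nJ}\,\Big(\frac{8n}J\Big)^\theta.
\]
Since $\theta<1/4$, we have $\sum_{1\le J\le Q}J^{-1/2-\theta}\le4Q^{1/2-\theta}$. Therefore
\[
\sum_{J\le Q}\gamma_J\le\frac{16\sqrt{nQ}}{\theta h}\Big(\frac{8n}Q\Big)^\theta=\frac{16e\Delta}{\theta h}.
\]
For the remaining terms, apply Lemma \ref{lem:gaps} once more, with $p=\lfloor Q\rfloor$ and $J=\Delta$. Using $\beta_\Delta\le2\Delta$, we obtain
\[
\sum_{J>Q}\gamma_J\le\frac{2e\Delta}{\theta h}.
\]
Together with (\ref{eq:t}) and (\ref{eq:trace}), these bounds give $t\le h+18e\Delta/(\theta h)=2h$. Finally, $1/\theta\le2\log(3n/\Delta)$, so
\[
\max_g|E_g|\le\sqrt2\,t\le12\sqrt{2e}\,\sqrt{\Delta\log(3n/\Delta)},
\]
and $12\sqrt{2e}<28$.
\end{proof}

We used only the first- and second-order conditions at $(P,t)$. The bound therefore holds at every local minimizer of $\Phi$.

\section{Proof of Theorem \ref{thm:komlos}}\label{app:komlos}

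Nothing in this appendix is new. The approach through nearly shift-invariant densities is due to Guo, Fang and Lu \cite{GFL}. The splitting argument follows Karingula and Lovett \cite{KL}, and the last step is from \cite{LSV}.

\begin{lemma}
Let $f$ be a probability density with bounded support on $\R^p\times\{0,1\}^j$, with mean $\bar f$. Regard $a_1,\dots,a_q$ as translations of the first factor, and suppose that $\|f(\cdot+a_\ell)-f\|_1\le2/3$ for every $\ell$. Then there are signs $\epsilon_\ell$ such that $\bar f+\frac16\sum_\ell\epsilon_\ell a_\ell$ lies in the convex hull of $\{f>0\}$.
\end{lemma}

\begin{proof}
We induct on $q$, for all $j$ at once. The case $q=0$ is clear. Put $a=a_q$, and define a density on $\R^p\times\{0,1\}^{j+1}$ by
\[
f'(y,0)=\tfrac12\max_\pm f(y\pm a/2),\qquad f'(y,1)=\tfrac12\min_\pm f(y\pm a/2).
\]
Its mean is $(\bar f,\beta)$, where $\beta=\frac12-\frac14\|f(\cdot+a)-f\|_1\ge\frac13$. Sorting a pair of numbers does not increase $\ell^1$ distances, so $f'$ satisfies the hypothesis for $a_1,\dots,a_{q-1}$.

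By induction, there is a vector $u=\frac16\sum_{\ell<q}\epsilon_\ell a_\ell$ such that $(\bar f+u,\beta)$ is a convex combination of points of $\{f'>0\}$. In this combination, the points $(y,1)$ have total weight $\beta$. For these points both $y+a/2$ and $y-a/2$ lie in $\{f>0\}$, while for the points $(y,0)$ at least one of the two does. Hence the convex hull of $\{f>0\}$ contains $\bar f+u+sa$ for all $s$ in a closed interval of length $\beta\ge1/3$, whose center has absolute value at most $(1-\beta)/2\le1/3$. Such an interval contains $1/6$ or $-1/6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:komlos}]
Take $L=3\pi/2$ and $f(y)=\prod_iL^{-1}\cos^2\big(\pi y_i/(2L)\big)$ on $[-L,L]^p$. Under $f$, the variables $\partial_i\log f$ are independent, with mean zero and variance $\pi^2/L^2$. Thus, for $\|a\|_2\le1$,
\[
\|f(\cdot+a)-f\|_1\le\|a\cdot\nabla f\|_1\le\pi/L=2/3.
\]
By the lemma, every subfamily of the $a_\ell$ has a signed sum of sup norm at most $6L=9\pi$.

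Suppose that all the $x_\ell$ are multiples of $2^{-k}$, where $k\ge1$. Use such signs to move each odd multiple by $\pm2^{-k}$. The result stays in $[0,1]^q$ and consists of multiples of $2^{-(k-1)}$, and the error is at most $9\pi2^{-k}$. Repeating this step, we reach $\{0,1\}^q$ with total error at most $9\pi$. The general case follows by approximation.
\end{proof}

\end{document}
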